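# The Exact Asymptotic Minimax Risk of Treatment-Effect Estimation with Many Covariate Cells and Two Sampling Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the average treatment effect with a binary treatment, a binary outcome and a covariate with $d$ categories. The only restriction is that propensities lie in $[\epsilon,1-\epsilon]$ for a known $\epsilon\le 1/4$. The data are $n$ complete records and $m$ further records without outcomes. The minimax mean squared error was known up to constant factors. We determine it up to a factor $1+o(1)$ along every sequence of the four indices with $n\epsilon\to\infty$. With $N=n+m$, it is

$$
\frac1{4n\epsilon(1-\epsilon)}+\frac14\,\Psi_\epsilon\!\left(\frac{d}{4N\epsilon\Lambda}\right)^{2},
\qquad \Lambda=\log\bigl(e+\min\{n\epsilon,\;nd/N\}\bigr).
$$

The profile $\Psi_\epsilon$ is the value of a Fourier extremal problem in the plane that involves no sample size. As $\epsilon\to0$ it converges to the closed form $\sup_{t>0}\min\{1,xt^2\}\operatorname{sech}t$. Under the same conditions we find the asymptotically shortest uniformly valid fixed-length confidence intervals, at every level above one half. For both criteria, the experiment behaves like one observation of the effect with Gaussian noise and a bounded unknown bias, and weighting estimators are optimal.

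## 1 Introduction

When a confounder has many categories, most cells may contain no treated unit. Records of treatment and covariates can compensate for this even if they carry no outcomes. The paper on which this one builds, called the source paper below, quantified the compensation. With $n$ complete records among $N$ records in all, it proved that the minimax risk satisfies

$$
R\asymp\min\left\{1,\ \frac1{n\epsilon}+\left[\frac{d}{N\epsilon\log(e+n\epsilon)}\right]^2\right\}.\tag{1.1}
$$

An order does not say what accuracy a given budget buys. In the whole transition from consistency to failure, (1.1) says only that $R\asymp1$. The source paper's estimator returns zero unless $n\epsilon\ge e^{4096}$. That paper cautions against reading its results as calibrated budgets, and it leaves interval estimation open.

This paper solves the minimax problem to first order whenever $n\epsilon\to\infty$, with no relation imposed among the other indices. Theorem 1 identifies a noise level $s$ and a bias level $B$ such that

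$$
R\sim s^2+B^2 .
$$

It also shows that the shortest fixed-length confidence interval has half-length asymptotic to the relevant quantile of $|B+s\mathcal N|$, where $\mathcal N$ is standard normal. The result covers the supervised case $m=0$ at fixed overlap, where only the order was known.

The exact solution shows three things that (1.1) cannot.

- **The transition follows a definite curve.** Under weak overlap, and while $B$ dominates $s$, the root risk is linear in $x=d/(4N\epsilon\Lambda)$ up to $x\approx0.234$. After that it is $\frac12\operatorname{sech}(x^{-1/2})$ (Theorem 2).
- **The logarithm is that of $\min\{n\epsilon,nd/N\}$.** Up to logarithmic factors, this is the number of rare-arm outcomes that can fall in sparse cells. Where noise and bias balance, the logarithm is half of $\log(n\epsilon)$.
- **Almost all outcomes can be redundant.** In the bias-dominated regime of Corollary 1, labeling a fraction $d^{-o(1)}$ of the records is asymptotically as good as labeling all of them.

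The main step is geometric. Under overlap, each cell is a mixture of two latent types, treated with probabilities $\epsilon$ and $1-\epsilon$. The square roots of the two type intensities place the cell in a plane. If the types were counted directly, the functions of this position that could be estimated usefully would be those with frequencies in a disc of radius $2\sqrt\Lambda$. Only treatments are counted, and they are noisy versions of the types. We show that this noise does not shrink the disc. The estimators and the least favorable priors then come from the two sides of one duality.

Sections 2 and 3 give the related work and the setting. Section 4 states the results, Section 5 describes the estimator, and Section 6 derives budget formulas. Section 7 discusses limitations. All proofs are in the appendices.

## 2 Related work

Zeng, Balakrishnan, Han and Kennedy (2024) introduced the supervised problem. At fixed overlap they proved a lower bound of order $n^{-1}+d^2/(n\log n)^2$ and an upper bound without the logarithm. The CausalSmith project closed this gap (Tan and Syrgkanis, 2026) and then added auxiliary records at fixed overlap (CausalSmith, 2026). The source paper made the order uniform in the overlap floor. All of these results hold up to constant factors.

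Their method is polynomial approximation and moment matching, as developed by Lepski, Nemirovski and Spokoiny (1999), Jiao et al. (2015) and Wu and Yang (2016, 2019). Ma et al. (2022) brought it to off-policy evaluation. We use two ideas from the causal papers. One is to move a cell parallel to an edge of the overlap cone (Zeng et al. and the source paper). The other is to let the two hypotheses differ only in their outcome assignments (the source paper).

Polyanskiy and Wu (2021) characterize the risk for separable functionals by convex duality, up to universal constants, and evaluate it by complex analysis. Exact constants in bias-dominated problems go back to Butucea and Tsybakov (2008) for deconvolution, and to Cai and Low (2011) for a nonsmooth functional of bounded Gaussian means. Sudijono, Dobriban and Tchetgen Tchetgen (2026) give a sharp minimax theory for randomized experiments, where there is no confounding bias.

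Lemmas 4 and 7 below are variants of classical bounds on Laguerre and Hermite functions. Related devices appear in Orlitsky, Suresh and Wu (2016) and in Polyanskiy and Wu (2021). The function $\cos\sqrt{t^2-y^2}/\cosh y$ is the limiting Dolph–Chebyshev pattern of van der Maas (1954). Intervals based on $|B+s\mathcal N|$ are due to Donoho (1994), and Armstrong and Kolesár (2021) apply them to treatment effects conditionally on the design. The contributions here are the planar reduction, the exact bandwidth under two budgets, and the resulting optimality among all procedures.

## 3 Experiment, target, and risk profile

Logarithms are natural, and $a\sim b$ means $a/b\to1$. The indices are $n\ge1$, $m\ge0$, $d\ge2$ and $0<\epsilon\le1/4$. For an arm $a\in\{0,1\}$, write $\bar a=1-a$.

**Definition 1 (Model and target).** For a law $P$ of $(X,A,Y)$ on $\{1,\dots,d\}\times\{0,1\}^2$, put

$$
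p_j=P(X=j),\qquad e_{aj}=P(A=a\mid X=j),\qquad \theta_{aj}=E[2Y-1\mid X=j,A=a].
$$

The model $\mathcal M_{d,\epsilon}$ consists of the laws with $e_{1j}\in[\epsilon,1-\epsilon]$ whenever $p_j>0$. The data have law $P^{\otimes n}\otimes P_{XA}^{\otimes m}$. The target is

$$
\tau(P)=\tfrac12\sum_jp_j(\theta_{1j}-\theta_{0j}).
$$

Under consistency and conditional exchangeability, $\tau(P)$ is the average treatment effect.

**Definition 2 (Minimax criteria).** With $T$ ranging over all estimators, possibly randomized, and $P$ over $\mathcal M_{d,\epsilon}$, let

$$
R(n,m,d,\epsilon)=\inf_T\sup_PE_P(T-\tau)^2,
$$

$$
\ell_\alpha(n,m,d,\epsilon)=\inf\Bigl\{\ell:\ \inf_P\Pr\nolimits_P(|T-\tau|\le\ell)\ge1-\alpha\ \text{ for some }T\Bigr\}.
$$

**Definition 3 (Information scales).** Set

$$
N=n+m,\quad S=n\epsilon,\quad M=\min\{S,nd/N\},\quad \Lambda=\log(e+M),\quad x=\frac d{4N\epsilon\Lambda}.
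$$

For $z\in\mathbb R^2$, define

$$
q_1(z)=\epsilon z_1^2+(1-\epsilon)z_2^2,\qquad q_0(z)=(1-\epsilon)z_1^2+\epsilon z_2^2 .
$$

Then $q_0+q_1=|z|^2$, and $(q_0,q_1)$ ranges over exactly the pairs of arm masses that overlap allows.

**Definition 4 (Silent configurations and the risk profile).** A *configuration* is a random triple $(Z,\Theta_0,\Theta_1)\in\mathbb R^2\times[-1,1]^2$ with $E|Z|^2<\infty$. Its *value* is $E[|Z|^2(\Theta_1-\Theta_0)]$. It is *silent* if

$$
E\bigl[q_a(Z)\Theta_a\cos(\xi_1Z_1)\cos(\xi_2Z_2)\bigr]=0\qquad\text{for all }|\xi|\le1\text{ and }a=0,1 .
$$

For $Q\in(0,\infty]$, let $J_\epsilon(Q)$ be the supremum of the values of silent configurations with $E|Z|^2\le Q$. The risk profile is

$$
\Psi_\epsilon(x)=\epsilon x\,J_\epsilon\bigl(1/(\epsilon x)\bigr).
$$

To interpret this, draw a cell $j$ uniformly. Place it at a point $Z$ with $q_a(Z)=4\Lambda Np_je_{aj}$, and put $\Theta_a=\theta_{aj}$. Then $E|Z|^2=1/(\epsilon x)$, and $\tau$ is $\epsilon x/2$ times the value. Silence means that the outcome signal in each arm sits entirely at high frequencies.

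## 4 Exact precision with two information budgets

For $\alpha\in(0,1/2)$, let $\chi_\alpha(B,s)$ be the $(1-\alpha)$-quantile of $|B+s\mathcal N|$.

**Theorem 1 (Exact risk and interval length).** *Consider any sequence of indices with $n\epsilon\to\infty$. Put*

$$
s^2=\frac1{4n\epsilon(1-\epsilon)},\qquad B=\tfrac12\Psi_\epsilon(x).
$$

*Then, for every fixed $\alpha\in(0,1/2)$,*

$$
R(n,m,d,\epsilon)\sim s^2+B^2,\qquad \ell_\alpha(n,m,d,\epsilon)\sim\chi_\alpha(B,s).
$$

Under weak overlap the extremal problem can be solved. Let $t_*\approx2.0653$ be the positive root of $t\tanh t=2$, and let $\kappa_0=t_*^2\operatorname{sech}t_*\approx1.064$. Define

$$
\Psi_0(x)=\sup_{t>0}\min\{1,xt^2\}\operatorname{sech}t=
\begin{cases}\kappa_0\,x,&x\le t_*^{-2},\\[2pt] \operatorname{sech}(x^{-1/2}),&x\ge t_*^{-2}.\end{cases}
$$

**Theorem 2 (Closed form under weak overlap).** *As $\epsilon\to0$, $\sup_{x>0}|\Psi_\epsilon(x)/\Psi_0(x)-1|\to0$. Consequently, if $n\epsilon\to\infty$ and $\epsilon\to0$ at any speed, then*

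$$
R(n,m,d,\epsilon)\sim\frac14\left\{\frac1{n\epsilon}+\Psi_0(x)^2\right\}.
$$

The two branches of $\Psi_0$ correspond to different least favorable populations. Below the threshold, $d-1$ sparse cells share a mass of about $xt_*^2$, and one well-observed cell holds the rest. Above it, the sparse cells hold almost all the mass.

**Proposition 1 (Shape of the profile).** *For $0<\epsilon\le1/4$, the function $\Psi_\epsilon$ is positive and has the following limits.*

- *(Small $x$.) As $x\downarrow0$, the ratio $\Psi_\epsilon(x)/x$ increases to a constant $\kappa_\epsilon\in[(1-2\epsilon)\kappa_0,\ \pi]$.*
- *(Large $x$.) As $x\uparrow\infty$, $\Psi_\epsilon(x)$ increases to $(1-2\epsilon)/(1-\epsilon)$.*

## 5 An attaining estimator

A *kernel* is a pair of functions $g_0,g_1:\mathbb N_0^2\to\mathbb R$ with $g_a(0,l)=l$.

**Algorithm 1 (Count-weighting estimator).** The inputs are the data, a kernel and a number $\delta\in(0,1/10)$.

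1. Put $u=(1-\delta)n$ and $v=(1-\delta)N$. Independently draw $n'\sim\mathrm{Poi}(u)$ and $m'\sim\mathrm{Poi}(v-u)$. If $n'>n$ or $n'+m'>N$, return zero.
2. List the complete records before the auxiliary ones. Keep the first $n'$ with their outcomes and the next $m'$ without outcomes.
3. In arm $a$ of cell $j$, let $K_{aj}$ count all retained records. Let $U_{aj}$ be the sum of $2Y-1$ over those that have outcomes.
4. Omitting terms with $K_{aj}=0$, return the projection onto $[-1,1]$ of

$$
\tilde\tau=\frac1{2u}\sum_{j,a}(2a-1)\,U_{aj}\,\frac{K_{0j}+K_{1j}-g_a(K_{aj},K_{\bar aj})}{K_{aj}}.
$$

For independent $K_a\sim\mathrm{Poi}(\lambda_a)$, write $\lambda=\lambda_0+\lambda_1$ and $b_a=E\,g_a(K_a,K_{\bar a})$. The *residual* $b_a$ governs the bias. It also determines the kernel, since $g_a(k,l)/(k!\,l!)$ is the coefficient of $\lambda_a^k\lambda_{\bar a}^l$ in $e^\lambda b_a$.

Fix a smooth even probability density with compact support in $(-\frac12,\frac12)$. Let $\omega$ be the square of its characteristic function, and put $\sigma=2(1-2\delta)\sqrt\Lambda$.

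When $\epsilon$ stays away from zero, we take

$$
b_a=\lambda_{\bar a}e^{-\delta\lambda_a}\omega(\sigma\sqrt{\lambda_a})-\lambda_ae^{-\delta\lambda}H_a(z),
\qquad q_i(z)=\sigma^2\lambda_i\ \ (i=0,1).\tag{5.1}
$$

Here $(H_0,H_1)$ nearly solves the dual of Definition 4. Lemma 2 shows that each $H_a$ can be a finite sum of polynomials times radial functions. A radial function depends only on the total intensity $\lambda$, and the total count is unaffected by the noise in treatment assignment. The polynomial factors cost only powers of $\Lambda$ in variance. This is why the noise does not reduce the bandwidth.

When $\epsilon\to0$, the choice is explicit:

$$
b_a=\lambda_{\bar a}e^{-\delta\lambda_a}F_\epsilon\bigl(\sigma\sqrt{\lambda_a},\ \sigma\sqrt{\epsilon\lambda_{\bar a}}\bigr),
\qquad
F_\epsilon(t,t')=\omega(\delta t)\int_{\mathbb R} D_y(t)\,k_\epsilon(t'-y)\,dy,\tag{5.2}
$$

where

$$
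D_y(t)=\frac{\cos\sqrt{t^2-y^2}}{\cosh y},\qquad k_\epsilon(y)=\frac{\epsilon^{-1/4}\omega(\epsilon^{-1/4}y)}{\int\omega}.
$$

The abundant arm reveals a lower bound for the intensity of the rare arm. The function $D_y$ then suppresses the bias above that bound.

## 6 The value of each kind of record

**Corollary 1 (Budget formulas).** *Suppose $S\to\infty$.*

1. *(Supervised data.) If $m=0$, $\epsilon$ is fixed, $d\to\infty$ and $d=o(n\log n)$, then*
$$
R\sim\frac1{4n\epsilon(1-\epsilon)}+\left(\frac{\kappa_\epsilon\,d}{8n\epsilon\log d}\right)^2 .
$$
2. *(Auxiliary records.) If $\epsilon\to\epsilon_\infty\in[0,1/4]$ and $\dfrac{d\sqrt{S(1-\epsilon)}}{N\epsilon\log S}\to c\in(0,\infty)$, then*
$$
R/s^2\to1+\kappa_{\epsilon_\infty}^2c^2/4 .
$$
3. *(Outcomes.) Let $\epsilon$ be fixed, $d\to\infty$, $d=o(N\log N)$ and $d\sqrt n/(N\log d)\to\infty$. If $n/N=d^{-\gamma+o(1)}$ with $0\le\gamma<1$, then*
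$$
\frac{R(n,N-n,d,\epsilon)}{R(N,0,d,\epsilon)}\to\frac1{(1-\gamma)^2}.
$$

Part 2 gives the number of records needed to come within a prescribed percentage of the variance floor. Part 3 gives the price of withholding outcomes when bias dominates. Under its conditions, labeling a fraction $d^{-1/2}$ of the records doubles the root risk, while labeling a fraction $1/\log d$ costs nothing to first order.

## 7 Discussion and limitations

The two sources of error add exactly because they can be placed in separate parts of one population. The sparse cells hide a sign, and a well-observed cell supplies Gaussian uncertainty. Before projection, the attaining estimators are linear in the outcomes, and they use the auxiliary records only through weights.

### 7.1 Limitations and future work

The results require $n\epsilon\to\infty$ and known $d$ and $\epsilon$. No rate is proved for the $o(1)$ terms. Since the bandwidth is logarithmic, convergence may be slow. At fixed $\epsilon$, the profile is characterized by a convex problem and bounded by Proposition 1, but it is not evaluated in closed form. The interval result concerns fixed-length intervals and does not address adaptation to easier populations.

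# Appendices

The *spectrum* of a function or measure is the support of its Fourier transform. We use two classical facts.

- (Paley–Wiener–Schwartz.) An entire function on $\mathbb C^r$ bounded by $C(1+|z|)^Ce^{\gamma|\operatorname{Im}z|}$ has spectrum in the closed ball of radius $\gamma$.
- (Phragmén–Lindelöf.) An entire function of exponential type at most one, bounded by one on $\mathbb R$, is bounded by $e^{|\operatorname{Im}t|}$.

The window $\omega$ is even and entire. On $\mathbb R$ it is a Schwartz function with $0\le\omega\le\omega(0)=1$. It is the characteristic function of a law with compact support in $(-1,1)$. For complex $t$,

$$
|\omega(t)|\le e^{|\operatorname{Im}t|},\qquad \int_{\mathbb R}|\omega(t-y)|\,dy\le e^{|\operatorname{Im}t|}\int_{\mathbb R}\omega,
$$

the second bound by Plancherel's theorem.

Constants $C,c>0$ may depend on $\delta$ and on the sequence under study. The constants in $O(\delta)$ are absolute.

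## A The extremal problem

Attaching independent random signs to $Z_1$ and $Z_2$ changes nothing in Definition 4, so we do this throughout. Silence then says that the finite measure $E[q_a(Z)\Theta_a;\,Z\in\cdot\,]$ has Fourier transform zero on the unit disc. Such a measure annihilates every bounded continuous $F$ whose spectrum is a compact subset of the open disc. Indeed, $F=F*\varphi$ for a Schwartz function $\varphi$ with spectrum in the disc.

Let $w$ be even and entire, with $w(0)=1$ and $|w(t)|\le Ce^{|\operatorname{Im}t|}$. For $z\in\mathbb C^2$,

$$
|\operatorname{Im}\sqrt{q_a(z)}|^2=\tfrac12\bigl(|q_a(z)|-\operatorname{Re}q_a(z)\bigr)\le(1-\epsilon)|\operatorname{Im}z|^2 .
$$

Hence $1+q_{\bar a}(1-w(\sqrt{q_a}))/q_a$ has spectrum in the disc of radius $\sqrt{1-\epsilon}$. It is also bounded on $\mathbb R^2$. Every silent configuration therefore satisfies

$$
E[|Z|^2\Theta_a]=E\bigl[q_{\bar a}(Z)\,w\bigl(\sqrt{q_a(Z)}\bigr)\,\Theta_a\bigr].\tag{A.1}
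$$

Let $\mathcal S$ be the space of real Schwartz functions on $\mathbb R^2$ that are even in each coordinate and whose spectrum is a compact subset of the open unit disc. For $H_0,H_1\in\mathcal S$, put

$$
f_a^H=q_{\bar a}\,\omega(\sqrt{q_a})-q_aH_a .
$$

**Lemma 1 (Duality).** *For $Q\in(0,\infty]$, and with $0\cdot\infty=0$, $J_\epsilon(Q)$ is the infimum of $A+A'Q$ over $A,A'\ge0$ and $H_0,H_1\in\mathcal S$ such that*

$$
|f_0^H(z)|+|f_1^H(z)|\le A+A'|z|^2\qquad(z\in\mathbb R^2).\tag{A.2}
$$

*The supremum defining $J_\epsilon(Q)$ can be restricted to configurations in which $Z$ has all moments.*

*Proof.* Call the infimum $J'$. By (A.1) and silence, the value of a silent configuration equals $E[f_1^H\Theta_1-f_0^H\Theta_0]$. Thus $J_\epsilon(Q)\le J'$.

For the converse, consider pairs $f=(f_0,f_1)$ of continuous functions that are even in each coordinate and vanish at infinity. Give them the seminorm

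$$
\|f\|=\inf\{A+A'Q:\ A,A'\ge0,\ |f_0|+|f_1|\le A+A'|z|^2\}.
$$

Let $f^0$ be the pair $f^H$ with $H=0$. Then $J'$ is the distance from $f^0$ to the subspace $\{(q_0H_0,q_1H_1):H_a\in\mathcal S\}$. The Hahn–Banach theorem gives a linear functional $\mathcal L$ that vanishes on this subspace, with $|\mathcal L(f)|\le\|f\|$ and $\mathcal L(f^0)=J'$.

The seminorm is at most $\sup(|f_0|+|f_1|)$. So $\mathcal L(f)=\sum_a\int f_a\,d\nu_a$ for finite measures $\nu_a$ invariant under sign changes. Let $\mu=|\nu_0|\vee|\nu_1|$. For a symmetric, continuous, compactly supported $\varphi\ge0$,

$$
\int\varphi\,d\mu=\sup\{\mathcal L(f):|f_0|+|f_1|\le\varphi\}.
$$

Therefore $\mu(\mathbb R^2)\le1$ and $\int|z|^2d\mu\le Q$. Since $\mathcal L$ vanishes on the subspace, the spectrum of $q_a\nu_a$ misses the open unit disc.

Multiply $\mu,\nu_0,\nu_1$ by $\omega(\eta z_1)\omega(\eta z_2)$. All moments become finite, and the radius of the spectral gap falls by at most $\sqrt2\,\eta$. Push the measures forward by $z\mapsto(1-2\eta)z$, which restores the gap on the closed unit disc. Complete $\mu$ to a probability measure by an atom at zero.

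With $Z\sim\mu$, $\Theta_1=d\nu_1/d\mu$ and $\Theta_0=-d\nu_0/d\mu$ for these modified measures, we obtain a silent configuration with $E|Z|^2\le Q$. By (A.1), its value, written in terms of the original measures, is

$$
\sum_a\int f_a^0\bigl((1-2\eta)z\bigr)\,\omega(\eta z_1)\omega(\eta z_2)\,d\nu_a(z).
$$

This tends to $J'$ as $\eta\to0$. ∎

**Lemma 2 (Certificates along a sequence).** *Let $\epsilon\to\epsilon_\infty>0$ and $Q\to Q_\infty\in(0,\infty]$. Put $J=J_{\epsilon_\infty}(Q_\infty)$, and fix $\eta>0$.*

1. *There are fixed $A,A'$ and $H_0,H_1\in\mathcal S$ such that eventually (A.2) holds and $A+A'Q\le J+\eta$. Each $H_a$ is a finite sum of terms $P_i(z_1^2,z_2^2)F_i(|z|)$. Here $P_i$ is a polynomial, and $F_i$ is even and entire with $|F_i(t)|\le Ce^{|\operatorname{Im}t|}$.*
2. *Eventually there are silent configurations of value at least $J-\eta$ in which $Z$ and the products $q_a(Z)\Theta_a$ do not vary along the sequence. Moreover, $Z$ has all moments and $E|Z|^2\le Q_\infty$.*

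*In particular, $J_\epsilon(Q)\to J$.*

*Proof.* Take a near-minimizer in Lemma 1 at $(\epsilon_\infty,Q_\infty)$. The angular Fourier series of $H_a(t\cos\phi,t\sin\phi)$ has the form $\sum_ic_i(t)\cos(2i\phi)$. Each $c_i$ is even, entire and bounded by $Ce^{|\operatorname{Im}t|}$. It vanishes to order $2i$ at zero, because Taylor terms of lower degree do not contain this harmonic.

So $c_i(t)=t^{2i}F_i(t)$ with $F_i$ as stated, and $t^{2i}\cos(2i\phi)$ is a polynomial in $z_1^2,z_2^2$. The Fejér means of the series are averages of rotations of $H_a$. They lie in $\mathcal S$ and converge to $H_a$ uniformly after multiplication by $|z|^2$. Also, $f_a^H$ converges uniformly as $\epsilon\to\epsilon_\infty$. A slight increase of $A$ proves part 1.

For part 2, take a near-maximizer at $(\epsilon_\infty,Q_\infty)$ with all moments. Let $q_a^\infty$ be the limiting quadratic form. Replace $\Theta_a$ by $(1-\eta')\Theta_a\,q_a^\infty(Z)/q_a(Z)$, with $\eta'$ small and $0/0=1$. The ratio tends to one uniformly, so the new marks eventually lie in $[-1,1]$. Silence is preserved, and the value converges to $1-\eta'$ times the old value.

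Part 1 and Lemma 1 give $\limsup J_\epsilon(Q)\le J$. Part 2, after mixing with an atom at zero if necessary, gives $\liminf J_\epsilon(Q)\ge J$. ∎

**Lemma 3 (A lattice configuration).** *Fix $y>0$ and $\delta\in(0,1)$. Let $I$ be an integer-valued random variable with $\Pr(I=i)\propto\omega(\delta\pi i)/(y^2+\pi^2i^2)$. Put*

$$
Z=(1-\delta)\Bigl(y\sqrt{(1-\epsilon)/\epsilon},\ \pi I\Bigr),\qquad \Theta_1=(-1)^I,\qquad \Theta_0=0 .
$$

*This configuration is silent and has all moments. It satisfies $E|Z|^2=(1-\delta)^2y^2/\epsilon+O_{y,\delta}(1)$, and its value is at least $(1-\delta)^2(1-2\epsilon)\,\epsilon^{-1}y^2\operatorname{sech}y$.*

*Proof.* The moment claims follow from the rapid decay of $\omega$. We have $q_1(Z)=(1-\delta)^2(1-\epsilon)(y^2+\pi^2I^2)$. By Poisson summation, $\sum_i(-1)^i\omega(\delta\pi i)\cos(\xi\pi i)=0$ for $|\xi|\le1-\delta$. This is silence.

Taking $\xi=0$ gives $E[(y^2+\pi^2I^2)\Theta_1]=0$. So the value equals $(1-\delta)^2(1-2\epsilon)\epsilon^{-1}y^2\,E(-1)^I$. The Fourier series of $\cosh$ gives

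$$
\sum_{i\in\mathbb Z}\frac{(-1)^i\cos(\pi i\xi)}{y^2+\pi^2i^2}=\frac{\cosh(y\xi)}{y\sinh y}\qquad(|\xi|\le1).
$$

Since $\omega(\delta\pi i)$ is an average of $\cos(\pi i\xi)$ over $|\xi|\le\delta$, the numerator of $E(-1)^I$ is at least $1/(y\sinh y)$. Since $\omega\le1$, the case $\xi=1$ bounds the denominator by $\cosh y/(y\sinh y)$. Hence $E(-1)^I\ge\operatorname{sech}y$. ∎

*Proof of Proposition 1.* The function $J_\epsilon$ increases to $J_\epsilon(\infty)$. Mixing with an atom at zero shows that $J_\epsilon(Q)/Q$ is nonincreasing. This gives both monotonicity claims, with $\kappa_\epsilon=\epsilon J_\epsilon(\infty)$. Lemma 3 gives positivity and, with $y=t_*$ and $\delta\to0$, the lower bound on $\kappa_\epsilon$.

For the upper bound, apply (A.1) with $w(t)=-\pi t^{-2}\cos\sqrt{t^2+\pi^2/4}$. Every silent value is then at most $\pi\sup(q_0/q_1+q_1/q_0)\le\pi/\epsilon$.

Silence also gives $E[q_a\Theta_a]=0$. So the value is at most $\sum_aE[|Z|^2-q_a/(1-\epsilon)]$, which yields $\Psi_\epsilon\le(1-2\epsilon)/(1-\epsilon)$.

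Finally, let $Q\le1$, and choose a solution of (A.2) with $A+A'Q\le J_\epsilon(Q)+Q^2\le2Q$. Then $|f_a^H|\le2(1+|z|^2)$. Also $f_a^H=f_a^H*\varphi$ for one fixed Schwartz function $\varphi$, so its fourth derivatives on the unit disc are bounded by an absolute constant. Thus

$$
f_a^H=|z|^2-c_aq_a+O(|z|^4),\qquad c_a=1+H_a(0).
$$

Average (A.2) over the points $(Q^{1/4},0)$ and $(0,Q^{1/4})$ to obtain

$$
\frac{1-2\epsilon}{1-\epsilon}\le\frac12\sum_a\bigl(|1-c_a\epsilon|+|1-c_a(1-\epsilon)|\bigr)\le A'+O(\sqrt Q).
$$

Since $A'\le J_\epsilon(Q)/Q+Q$, we conclude, with an absolute constant, that

$$
0\le\frac{1-2\epsilon}{1-\epsilon}-\Psi_\epsilon(x)\le C(\epsilon x)^{-1/2}\qquad(\epsilon x\ge1).\tag{A.3}
$$

∎

## B Estimator risk bounds

From now on, sequences satisfy $S\to\infty$ and $\epsilon\to\epsilon_\infty$. *Case I* means $\epsilon_\infty>0$, and *Case II* means $\epsilon_\infty=0$. Put

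$$
B^\circ=\tfrac12\Psi_\epsilon(x)\ \text{ in Case I},\qquad B^\circ=\tfrac12\Psi_0(x)\ \text{ in Case II},\qquad \Delta=s+B^\circ .
$$

Call the sequence *sparse* if $M>S^{1/3}$ throughout and $x$ has a finite limit. Along a sparse sequence $B^\circ\asymp x$, by Lemma 2 and Proposition 1 in Case I and by definition in Case II.

**Lemma 4 (Unbiased estimation of band-limited functions).** *Let $F$ be entire on $\mathbb C^r$, even in each variable and real on $\mathbb R^r$, with $|F(w)|\le\exp(\sum_i\sigma_i|\operatorname{Im}w_i|)$. There is $g:\mathbb N_0^r\to\mathbb R$ such that, for independent $K_i\sim\mathrm{Poi}(\lambda_i)$ and all $\lambda_i\ge0$,*

$$
Eg(K)=F(\sqrt{\lambda_1},\dots,\sqrt{\lambda_r}),\qquad |g|\le\prod_i2\sqrt{1+\sigma_i^2}\;e^{\sigma_i^2/8}.
$$

*Proof.* For $r=1$, let $g(k)/k!$ be the Taylor coefficients of the entire function $e^\lambda F(\sqrt\lambda)$. This gives unbiasedness and $|g(0)|\le1$.

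For $k\ge1$, use Cauchy's formula on the circle $\lambda=ke^{i\phi}$, $|\phi|\le\pi$. With $y=|\operatorname{Im}\sqrt\lambda|\ge\sqrt k\,|\phi|/\pi$, we have $\operatorname{Re}\lambda=k-2y^2$ and

$$
\sigma_1y-2y^2\le\frac{1+\sigma_1^2}8-\frac{2y^2}{1+\sigma_1^2}.
$$

Integrating over $\phi$ and using $k!(e/k)^k\le e\sqrt k$ gives

$$
|g(k)|\le e^{9/8}\sqrt{\pi/8}\,\sqrt{1+\sigma_1^2}\,e^{\sigma_1^2/8}.
$$

The numerical factor is below $2$. For $r>1$, use a product of circles. ∎

A factor $e^{-\delta\lambda_i}$ can be inserted in the estimand. To do so, apply the lemma with $w_i$ replaced by $w_i/\sqrt{1-\delta}$, and multiply $g$ by $(1-\delta)^{k_i}$. We call this the *damped* estimator.

**Lemma 5 (Error decomposition).** *Suppose a kernel satisfies $|g_a(k,l)|\le G(k+l)e^{-ck}$, with $G\ge1$. Compute $\tilde\tau$ from Poisson samples of mean sizes $u$ and $v-u$, and let $\lambda_{aj}=vp_je_{aj}$. Then $\tilde\tau-\tau=b+W+\mathcal E$, where:*

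- *$b$ is deterministic, and $|b|\le\frac1{2v}\sum_{j,a}|b_a(\lambda_{0j},\lambda_{1j})|$;*
- *$W$ is a centered compound Poisson variable with jumps at most $C/S$ and variance at most $s^2/(1-\delta)$;*
- *$E\mathcal E^2\le CG^2M/S^2$.*

*Proof.* Put $\rho=n/N$. We suppress the cell index, let $\pm$ stand for $2a-1$, and write $w_a$ for the weight in Algorithm 1. Given the counts, the variables $\tilde U_a=U_a-\rho\theta_aK_a$ are independent and centered, with variances $K_a(\rho-\rho^2\theta_a^2)$. Because $g_a(0,l)=l$,

$$
\begin{aligned}
\tilde\tau={}&\frac1{2u}\sum_{j,a}\pm\frac{\tilde U_a}{e_a}+\frac1{2v}\sum_j(K_0+K_1)(\theta_1-\theta_0)\\
&+\frac1{2u}\sum_{j,a}\pm\tilde U_a\Bigl(w_a-\frac1{e_a}\Bigr)-\frac1{2v}\sum_{j,a}\pm\theta_ag_a(K_a,K_{\bar a}).
\end{aligned}
$$

Define $\tau+W$ as the first line and $b$ as the mean of the second. Each record contributes at most $C/S$ to the first line, and

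$$
\operatorname{Var}W=\sum_j\frac{\lambda}{4uv\,e_0e_1}-\sum_j\frac\lambda{4v^2}\Bigl[\frac{\theta_1^2}{e_1}+\frac{\theta_0^2}{e_0}-(\theta_1-\theta_0)^2\Bigr].
$$

The bracket is nonnegative by Cauchy–Schwarz. This proves the claims on $b$ and $W$.

For the remainder, put $\psi_a=\lambda\min\{1,1/\lambda_a\}$. Overlap gives $\lambda\le\lambda_a/\epsilon$, so

$$
\sum_j\psi_a\le\min\{v,d/\epsilon\}\le NM/S.\tag{B.1}
$$

For $K\sim\mathrm{Poi}(t)$, comparison with reciprocal rising factorials gives

$$
E(K+1)^{-2}\le\min\{t^{-1},\ 2t^{-2},\ t^{-2}+3t^{-3}\}.
$$

Together with $E(K+1)^{-1}=(1-e^{-t})/t$, this yields $E[((K+1)^{-1}-t^{-1})^2]\le4t^{-2}\min\{1,1/t\}$. Hence

$$
E\Bigl[K_a\Bigl(\frac{K_{\bar a}}{K_a}-\frac{\lambda_{\bar a}}{\lambda_a}\Bigr)^2;\,K_a\ge1\Bigr]
=\lambda_aE\Bigl(\frac{K_{\bar a}}{K_a+1}-\frac{\lambda_{\bar a}}{\lambda_a}\Bigr)^2\le\frac{6\psi_a}\epsilon .
$$

Exponential tilting gives

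$$
Eg_a^2\le G^2(\lambda+\lambda^2)\,e^{-(1-e^{-2c})\lambda_a}\le CG^2\psi_a/\epsilon .
$$

Now $w_a-1/e_a=K_{\bar a}/K_a-\lambda_{\bar a}/\lambda_a-g_a/K_a$, and the cells are independent. So the second line has variance at most $CG^2(uv\epsilon)^{-1}\sum_{j,a}\psi_a$. Apply (B.1). ∎

**Lemma 6 (The optimal kernels).** *Along a sparse sequence, use (5.1) in Case I and (5.2) in Case II. Then, uniformly in $P$, we have $E\mathcal E^2=o(\Delta^2)$ and eventually $|b|\le(1+O(\delta))B^\circ$.*

*Proof.* **Case I.** Put $Q=1/(\epsilon x)=4N\Lambda/d$, and take $H_a,A,A'$ from Lemma 2 with $\eta=\delta J$.

The first term of (5.1) is estimated by $l$ times the damped estimator of $\omega(\sigma\sqrt{\lambda_a})$. This equals $l$ at $k=0$.

For the second term, $z_1^2$ and $z_2^2$ are linear in $\sigma^2\lambda_0,\sigma^2\lambda_1$, with bounded coefficients, and $|z|=\sigma\sqrt\lambda$. So this term is a finite linear combination, with coefficients $O(\sigma^C)$, of functions

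$$
\lambda_a^i\lambda_{\bar a}^{i'}e^{-\delta\lambda}F(\sigma\sqrt\lambda),\qquad i\ge1 .
$$

Let $g_F$ be the damped one-variable estimator of $F(\sigma\sqrt\lambda)$. With falling factorials, $(k)_i(l)_{i'}\,g_F(k+l-i-i')$ is unbiased for the displayed function and vanishes at $k=0$. We obtain a kernel satisfying the hypothesis of Lemma 5 with $c=\delta/2$ and

$$
G^2\le C\sigma^Ce^{\sigma^2/(4(1-\delta))}.
$$

For the bias,

$$
\sigma^2b_a=e^{-\delta\lambda}f_a^H(z)+(e^{-\delta\lambda_a}-e^{-\delta\lambda})\,q_{\bar a}\,\omega(\sqrt{q_a}).
$$

The last term is at most $\sigma^{-2}q_{\bar a}^2\,\omega(\sqrt{q_a})\le C\sigma^{-2}$. Summing (A.2) over the cells gives

$$
|b|\le\frac{d\,(A+o(1))}{2v\sigma^2}+\frac{A'}2\le(1+O(\delta))\frac{J_\epsilon(Q)}{2Q}=(1+O(\delta))B^\circ .
$$

**Case II.** For real $y$, the function $D_y$ is even, entire and of exponential type one. It satisfies $D_y(0)=1$ and $|D_y|\le1$ on $\mathbb R$, and $|D_y(t)|\le\operatorname{sech}y$ for real $|t|\ge|y|$. Hence $F_\epsilon$ is even in each variable, $F_\epsilon(0,\cdot)=1$, and

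$$
|F_\epsilon(t,t')|\le\exp\bigl((1+\delta)|\operatorname{Im}t|+\epsilon^{-1/4}|\operatorname{Im}t'|\bigr).
$$

Let $g$ be the estimator of $F_\epsilon(\sigma\sqrt{\lambda_a},\sigma\sqrt{\epsilon\lambda_{\bar a}})$, damped in $\lambda_a$. Then $g_a(k,l)=l\,g(k,l-1)$ is a kernel with residual (5.2). It satisfies the hypothesis of Lemma 5 with

$$
G^2\le C\sigma^4\exp\Bigl(\frac{(1+\delta)^2\sigma^2}{4(1-\delta)}+\frac{\sqrt\epsilon\,\sigma^2}4\Bigr).
$$

Put $t=\sigma\sqrt{\epsilon\lambda}$ and $t_a=\sigma\sqrt{\lambda_a}$, so that $t\le t_a$. We claim that, uniformly over admissible cells,

$$
\epsilon\sigma^2(|b_0|+|b_1|)\le t^2\operatorname{sech}t+o(1).\tag{B.2}
$$

For the larger arm, $\epsilon\sigma^2|b_a|\le\epsilon t_a^2\,\omega(\delta t_a)\le C\epsilon$. For the other arm, $\epsilon\sigma^2|b_a|\le t_a^2\,\omega(\delta t_a)$, which is small when $t_a$ is large. When $t_a$ is bounded, the second argument of $F_\epsilon$ is $\sqrt{t^2-\epsilon t_a^2}=t+o(1)$. Since $k_\epsilon$ is an approximate identity, $F_\epsilon=\omega(\delta t_a)D_t(t_a)+o(1)$ there, and $|D_t(t_a)|\le\operatorname{sech}t$. This proves (B.2).

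As a function of $t^2$, the quantity $t^2\operatorname{sech}t$ has derivative $(1-\frac t2\tanh t)\operatorname{sech}t$. This derivative decreases to zero on $[0,t_*]$ and is negative afterwards. The running maximum of $t^2\operatorname{sech}t$ is therefore concave in $t^2$.

The average of $t^2$ over the cells is $1/x'$, where $x'=d/(\epsilon\sigma^2v)=(1+O(\delta))x$. Jensen's inequality and (B.2) give

$$
|b|\le\tfrac12\Psi_0(x')+o(x)\le(1+O(\delta))B^\circ .
$$

**The remainder.** In both cases, $\sigma=2(1-2\delta)\sqrt\Lambda$ gives $G^2\le M^{1-\delta/2}$ eventually. Also $M/S\le4\Lambda x\le C\Lambda B^\circ$. So $E\mathcal E^2\le CM^{-\delta/2}\Lambda^2(B^\circ)^2=o(\Delta^2)$. ∎

## C Testing lower bounds

For $k\in\mathbb N_0^r$ and $V\in[0,\infty)^r$, write

$$
\varphi_k(V)=\prod_i\frac{e^{-V_i}V_i^{k_i}}{k_i!},\qquad \langle k\rangle=\prod_i(k_i+1).
$$

**Lemma 7 (High frequencies are invisible).** *Let $r\in\{1,2\}$. Let $\nu$ be a signed measure on $\mathbb R^r$ with all absolute moments finite and with Fourier transform zero on the unit ball. For every $\eta\in(0,1)$ and $\sigma\ge1$,*

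$$
\sum_k\langle k\rangle^5\Bigl(\int\varphi_k(z_1^2/\sigma^2,\dots,z_r^2/\sigma^2)\,d\nu(z)\Bigr)^2\le C_{\nu,\eta}\,e^{-(1-\eta)\sigma^2/4}.
$$

*Proof.* In one variable, $|\varphi_k((w+iy)^2)|=e^{2y^2}\varphi_k(w^2+y^2)$ for real $w,y$. Moreover,

$$
\int\varphi_k(w^2+y^2)\,dw=\sum_{l\le k}\varphi_{k-l}(y^2)\int\varphi_l(w^2)\,dw\le\sqrt\pi .
$$

Shifting the contour by $|\xi|/4$ bounds the Fourier transform of $w\mapsto\varphi_k(w^2)$ by $\sqrt\pi\,e^{-\xi^2/8}$. By Fourier inversion and the spectral gap, each integral in the statement has absolute value at most

$$
C\int_{|\xi|>\sigma}e^{-|\xi|^2/8}d\xi\le Ce^{-\sigma^2/8}.
$$

Poisson moments grow polynomially in the mean, and $\nu$ has all moments. So the same integral is also at most $C_p\langle k\rangle^{-p}$ for every $p$. Use the first bound to the power $2-2\eta$ and the second to the power $2\eta$, with $2\eta p\ge7$. ∎

**Lemma 8 (Least favorable priors).** *Suppose the sequence is sparse, or that $M\le S^{1/3}$ throughout. Suppose also that $(B^\circ/\Delta,s/\Delta)\to(B_\infty,s_\infty)$. Fix a small $\delta>0$. Along a subsequence, there are numbers $B'\ge(1-O(\delta))B_\infty$ and $s'=s_\infty/\sqrt{1+\delta}$ such that*

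$$
\liminf\ \inf_T\sup_PE_P\,L\Bigl(\frac{T-\tau}\Delta\Bigr)\ge\inf_{c\in\mathbb R}E\,L(c-\zeta B'-s'\mathcal N)
$$

*for every bounded, uniformly continuous $L\ge0$. Here $\zeta$ is a fair sign independent of $\mathcal N$.*

*Proof.* In this proof, put $u=(1+\delta)n$, $v=(1+\delta)N$, $\rho=n/N$ and $\sigma=2(1+\delta)\sqrt\Lambda$. Give the statistician Poisson samples of mean sizes $u$ and $v-u$. With probability tending to one, they contain at least $n$ complete records and $N$ records in all. Since $L$ is bounded, it suffices to work in this experiment. We first treat sparse sequences.

**Step 1. The configuration.** In Case I, take the configuration of Lemma 2(2), with $Q=1/(\epsilon x)$ and $\eta=\delta J$. In Case II, take that of Lemma 3, with $y=\lim\min\{t_*,x^{-1/2}\}$. Let $\mathcal V$ be its value and $\mathcal Q=E|Z|^2$. In both cases $\mathcal Q\asymp1/\epsilon$, and eventually

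$$
\tfrac12\min\{\epsilon x,1/\mathcal Q\}\,\mathcal V\ge(1-O(\delta))B^\circ.\tag{C.1}
$$

Call both coordinates *active* in Case I. In Case II, $Z_1^2$ is constant, and only the second coordinate is active.

**Step 2. The prior on one cell.** We draw intensities $(V_1,V_2)$ and signs $(\Sigma_0,\Sigma_1)$ from a mixture of two components.

- With probability $1-\sigma^{-4}$, put $V_i=Z_i^2/\sigma^2$, and draw signs with conditional means $\Theta_a$.
- With probability $\sigma^{-4}$, use a *background* draw. The signs are independent and fair. The active $V_i$ are independent, with $\Pr(V_i=l)\propto l^{-4}$ for integers $l\ge1$. An inactive $V_1$ keeps its constant value.

Put $\lambda_1=\epsilon V_1+(1-\epsilon)V_2$ and $\lambda_0=(1-\epsilon)V_1+\epsilon V_2$, which respects overlap. Their sum $\lambda$ satisfies

$$
E\lambda\sim\mathcal Q/\sigma^2,\qquad \operatorname{Var}\lambda\le C\sigma^{-4}.\tag{C.2}
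$$

**Step 3. The population.** Draw $K_*=\min\{d-1,\lfloor(1-\delta)v/E\lambda\rfloor\}$ such cells independently. Give them arm masses $\lambda_a/v$ and means $\theta_a=\zeta\Sigma_a$, where $\zeta$ is one common fair sign. Their expected total mass $p_*=K_*E\lambda/v$ is at most $\min\{1-\delta,Cx\}$. Since $d\ge M$, we have $K_*\to\infty$. Also $\rho K_*\le C\Lambda M$.

One further cell, the *reservoir*, receives the remaining mass $p_R$ and propensity $\epsilon$. Put $\bar p=1-p_*$ and $\mathcal I=4u\bar p\,\epsilon(1-\epsilon)$. Independently draw $h$ uniformly from $[-H,H]$, with $H$ fixed. Give the reservoir the means

$$
\theta_1=2(1-\epsilon)h/\sqrt{\mathcal I},\qquad \theta_0=-2\epsilon h/\sqrt{\mathcal I}.
$$

By (C.2), $\operatorname{Var}(vp_R)/v\le C\sigma^{-2}\to0$. This has two consequences. First, $\Pr(p_R<0)\to0$, and on that event we use any law in the model. Second, the total variation distance between $\mathrm{Poi}(t)$ and $\mathrm{Poi}(t')$ is at most $|t-t'|/\sqrt{t'}$. So replacing $p_R$ by $\bar p$ in the reservoir's data changes the joint law by $o(1)$ in total variation. We make this replacement. The reservoir and the other cells are then independent.

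Given $\zeta$, the contribution of the other cells to $\tau$ has variance at most $Cp_*^2/K_*=o(\Delta^2)$. Hence

$$
\tau=\zeta\,\frac{K_*(1-\sigma^{-4})\mathcal V}{2v\sigma^2}+s\sqrt{\frac{\bar p}{1+\delta}}\;h+o_P(\Delta).
$$

By (C.1), the coefficient of $\zeta$ lies between $(1-O(\delta))B^\circ$ and $CB^\circ$. Also $s(1-\sqrt{\bar p})\le CsB^\circ=o(\Delta)$. Along a subsequence, therefore,

$$
\tau/\Delta=\zeta B'+s'h+o_P(1).\tag{C.3}
$$

**Step 4. The sign cannot be detected.** The data of one of the $K_*$ cells consist of its arm counts $k=(k_0,k_1)$, the numbers of labeled records, and the sign $\zeta\Sigma_a$ for each arm with a label. Let $P_\pm$ be their law given $\zeta=\pm1$. With $E_{\rm bg}$ denoting expectation under the background, put

$$
\Gamma_a(k)=E[\Sigma_a\varphi_k(\lambda_0,\lambda_1)],\qquad \beta(k)=\sigma^{-4}E_{\rm bg}\,\varphi_k(\lambda_0,\lambda_1).
$$

Fix $k$ and the label counts, and let $\mathcal A$ be the set of arms with labels. Apart from a common binomial factor, a sign pattern $(y_a)_{a\in\mathcal A}$ has probability

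$$
2^{-|\mathcal A|}E\Bigl[\varphi_k(\lambda_0,\lambda_1)\prod_{a\in\mathcal A}(1+\zeta y_a\Sigma_a)\Bigr].
$$

Only the terms linear in $\zeta$ differ between the hypotheses. The difference is $2^{1-|\mathcal A|}\sum_{a\in\mathcal A}y_a\Gamma_a(k)$, and the sum is at least $2^{1-|\mathcal A|}\beta(k)$. Arm $a$ has a label with probability at most $\rho k_a$. Therefore

$$
\sum\frac{(P_+-P_-)^2}{P_++P_-}\le2\rho\sum_{a,k}\frac{k_a\Gamma_a(k)^2}{\beta(k)}
=2\rho\sigma^4\sum_{a,k}\frac{\bigl(E[\lambda_a\Sigma_a\varphi_k(\lambda_0,\lambda_1)]\bigr)^2}{E_{\rm bg}[\lambda_a\varphi_k(\lambda_0,\lambda_1)]}.\tag{C.4}
$$

The equality follows by shifting $k_a$ by one. In Case II the terms with $a=0$ vanish.

The arm counts can be generated from independent $\mathrm{Poi}(V_i)$ type counts, by treating each unit with probability $\epsilon$ or $1-\epsilon$ according to its type. They are thus obtained from the counts of the active types by a Markov kernel that does not depend on the latent variables. By Cauchy–Schwarz, the last sum in (C.4) can only increase if $\varphi_k(\lambda_0,\lambda_1)$ is replaced by $\varphi_k(V)$. Here $V$ is the vector of active coordinates, and $k$ now ranges over their counts.

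Under the background, $\lambda_a\ge3/4$ for the relevant arms. Since $\varphi_l(l+1)\ge1/(e\sqrt{l+1})$, the new denominators are at least $c\langle k\rangle^{-5}$. The new numerators are at most $\sigma^{-4}$ times the squared integrals in Lemma 7. The measure there is $E[q_a(Z)\Theta_a;\,Z\in\cdot\,]$, projected on the active coordinates. It has the required gap by silence. It does not vary along the sequence, apart from a factor $1-\epsilon$ in Case II.

With $\eta$ small enough, Lemma 7 bounds (C.4) by $C\rho M^{-1-\delta}$. The left side of (C.4) dominates the squared Hellinger distance. For the $K_*$ independent cells together, that distance is at most

$$
CK_*\rho M^{-1-\delta}\le C\Lambda M^{-\delta}\to0 .
$$

So the posterior of $\zeta$ tends in probability to the uniform law.

**Step 5. The reservoir.** Its log-likelihood ratio against $h=0$ is $\sum_i\log(1+(2Y_i-1)\theta_{A_i})$, summed over its labeled records. We have $\max_a|\theta_a|\to0$ and $E\sum_i\theta_{A_i}^2=h^2$. Taylor expansion and the central limit theorem give the form $hG_n-h^2/2+o_P(1)$, uniformly in $|h|\le H$. Under $h$, the variable $G_n-h$ is asymptotically standard normal.

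The posterior of $h$ is therefore within $o_P(1)$, in total variation, of $N(G_n,1)$ conditioned on $[-H,H]$. Its expected distance from $N(G_n,1)$ is at most $1/H+o(1)$.

The posteriors of $\zeta$ and $h$ are independent. By (C.3), every estimator has Bayes loss at least

$$
\inf_cE\,L(c-\zeta B'-s'\mathcal N)-\|L\|_\infty/H-o(1).
$$

Let $H\to\infty$.

If $M\le S^{1/3}$, then $x\le M/S$, so $B^\circ=o(s)$ and $B_\infty=0$. In that case take $K_*=0$ and use Step 5 alone. ∎

## D Proofs of the main results

*Proof of Theorems 1 and 2.* We first prove, for sequences with convergent $\epsilon$, that

$$
R\sim s^2+(B^\circ)^2,\qquad \ell_\alpha\sim\chi_\alpha(B^\circ,s).\tag{D.1}
$$

It suffices to show that every subsequence has a further subsequence on which (D.1) holds. We may thus assume that $(B^\circ/\Delta,s/\Delta)\to(B_\infty,s_\infty)$ and that one of three regimes holds: (a) $M\le S^{1/3}$ throughout; (b) the sequence is sparse; (c) $x\to\infty$.

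With $\Phi$ the normal distribution function,

$$
\Pr(|B+s\mathcal N|\le\chi)=\Phi\Bigl(\frac{\chi-B}s\Bigr)+\Phi\Bigl(\frac{\chi+B}s\Bigr)-1 .\tag{D.2}
$$

For $\alpha<1/2$, it follows that $\chi_\alpha(B,s)\ge B$, strictly if $s>0$. It also follows that $\chi_\alpha$ is nondecreasing in $B$ and $s$, homogeneous, positive away from the origin, and continuous in $(\alpha,B,s)$.

**1. Upper bounds in regimes (a) and (b).** In regime (b), use Lemma 6. In regime (a), use the kernel $g_a(k,l)=l\,\mathbf 1\{k=0\}$. Lemma 5 and (B.1) then give $|b|\le CM/S=o(s)$ and $E\mathcal E^2=o(s^2)$.

Algorithm 1 stops at its first step with probability at most $2e^{-\delta^2n/2}=o(s^2)$. Projection cannot increase the error. Hence

$$
\limsup R/\Delta^2\le(1+O(\delta))(B_\infty^2+s_\infty^2).
$$

The jumps of $W/\Delta$ are $O(S^{-1/2})$, and its variance is bounded. Expanding its characteristic function shows that, along any sequence of laws, every weak limit of $(\tilde\tau-\tau)/\Delta$ is normal. The mean has absolute value at most $(1+O(\delta))B_\infty$. The standard deviation is at most $(1+O(\delta))s_\infty$. For $\delta<\alpha$, the half-length

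$$
\Delta\bigl[(1+O(\delta))\chi_{\alpha-\delta}(B_\infty,s_\infty)+\delta\bigr]
$$

therefore eventually gives coverage at least $1-\alpha$ for every $P$. Let $\delta\to0$.

**2. Lower bounds in regimes (a) and (b).** Apply Lemma 8 with $L(t)=\min\{t^2,L_0\}$. As $L_0\to\infty$, its right side tends to the variance $B'^2+s'^2$. Letting $\delta\to0$ gives the lower bound for $R$.

For intervals, suppose $\ell_\alpha/\Delta<\ell$ along a subsequence. Choose a continuous $L$ with values in $[0,1]$ that is zero on $[-\ell,\ell]$ and one outside $[-\ell-\delta,\ell+\delta]$. Lemma 8 gives

$$
\sup_c\Pr(|\zeta B'+s'\mathcal N-c|\le\ell+\delta)\ge1-\alpha .\tag{D.3}
$$

We claim that $\ell+\delta\ge\chi_\alpha(B',s')$. If $s'=0$, the interval must contain both points $\pm B'$, and the claim follows.

Suppose $s'>0$ and the claim fails. Choose $\chi$ with $\max\{\ell+\delta,B'\}\le\chi<\chi_\alpha(B',s')$. By (D.2), the interval with center $c$ and radius $\chi$ has probability

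$$
\frac12\sum_\pm\Bigl[\Phi\Bigl(\frac{\chi\pm B'+c}{s'}\Bigr)+\Phi\Bigl(\frac{\chi\pm B'-c}{s'}\Bigr)\Bigr]-1 .
$$

For $t\ge0$ we have $\Phi(t+c)+\Phi(t-c)\le2\Phi(t)$. So this probability is largest at $c=0$, where it is below $1-\alpha$. This contradicts (D.3). Letting $\delta\to0$ gives $\ell\ge\chi_\alpha(B_\infty,s_\infty)$.

**3. Regime (c).** By (A.3) in Case I, and by the formula for $\Psi_0$ in Case II,

$$
B^\circ\to\bar B=\frac{1-2\epsilon_\infty}{2(1-\epsilon_\infty)}>0 .
$$

The estimator $\frac1{2n(1-\epsilon)}\sum_{i\le n}(2A_i-1)(2Y_i-1)$ has bias at most $(1-2\epsilon)/(2(1-\epsilon))$ and variance at most $1/n$. This gives both upper bounds.

For the lower bounds, fix $x_0$ and replace $d$ by $\lceil4x_0N\epsilon\Lambda\rceil$. Eventually this shrinks the model and leaves $M=S$. The new sequence is sparse, with $x\to x_0$. Apply Step 2 to it and let $x_0\to\infty$. The resulting bounds tend to $\bar B^2$ for the risk and $\bar B$ for the half-length. This completes the proof of (D.1).

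**4. The weak-overlap limit.** Let $\epsilon_i\to0$, and let $x_i>0$ be arbitrary. For fixed $i$, take $m=0$ and $d=\lceil4x_in\epsilon_i\log n\rceil$. As $n\to\infty$, we have $x\to x_i$ and $s\to0$. By Case I of (D.1) and Lemma 2, $4R\to\Psi_{\epsilon_i}(x_i)^2$.

Choose $n_i$ so large that $S\ge i$ and $s\le\Psi_0(x_i)/i$, and that both $4R/\Psi_{\epsilon_i}(x_i)^2$ and $\Psi_0(x)/\Psi_0(x_i)$ are within $1/i$ of one. Case II of (D.1), applied to this diagonal sequence, gives $4R/\Psi_0(x_i)^2\to1$. Thus $\Psi_{\epsilon_i}(x_i)/\Psi_0(x_i)\to1$, which is the uniform convergence in Theorem 2.

It follows that $B^\circ\sim B$ in both cases. Every sequence has a subsequence with convergent $\epsilon$, so (D.1) proves Theorem 1. The risk formula of Theorem 2 follows. ∎

*Proof of Corollary 1.* Suppose $x\to0$ and $\epsilon\to\epsilon_\infty$. Then $B\sim\kappa_{\epsilon_\infty}x/2$, by Lemma 2 or Theorem 2.

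In part 1, $\Lambda\sim\log d$ and $x\to0$, which gives the formula.

In part 2, $M=nd/N\asymp\sqrt S\log S$. Hence $\Lambda\sim\frac12\log S$ and $x\sim cs$.

In part 3, $\Lambda\sim(1-\gamma)\log d$ in the partly labeled experiment, and $\Lambda\sim\log d$ in the fully labeled one. In both, $x\to0$ and $s=o(B)$. Taking the ratio of the two values of $B^2$ gives the limit. ∎
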